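\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Communication-Efficient $l_0$ Constrained Regression at the Optimal Rate for Every Log-Concave Error Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sparse linear regression with $N$ observations stored on several machines, $p$ predictors and $s$ nonzero coefficients. The CESDAR algorithm of Gong and Yang has an $l_2$ error bound of order $\sqrt{s\log(p)/N}$ under sub-Gaussian errors. We show that this order is far from optimal for many such errors, and that the loss can be avoided without knowing their law. We propose a distributed hard thresholding algorithm, SASD, which builds a monotone score from the residuals at each iteration. For sub-Gaussian random designs it converges geometrically, for any number of machines and with no condition on the error law. For every log-concave error density it attains the minimax rate of estimators that see all the data and know the density, up to a constant that does not depend on the density. For uniform or exponential errors this rate is $s\log(ep/s)/N$, the square of the usual one. The algorithm runs in polynomial time. An extended version sends $p+O(\log N)$ numbers per machine and iteration, and also retains the usual bound on fixed designs.
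\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Large regression data sets often have many more predictors than relevant ones, and are often too large for one computer. Sparsity is usually exploited through a penalty such as the LASSO \citep{Tib}, or through direct control of the $l_0$ norm, as in iterative hard thresholding \citep{BD,JTK} and the SDAR algorithm \citep{Huang}. With Gaussian errors of variance $\sigma^2$ and a well-conditioned design, the minimax $l_2$ error has order $\sigma\sqrt{s\log(ep/s)/N}$ \citep{BLT}.

Distributed methods aim at the same accuracy with short messages. They include averaging of debiased estimators \citep{Lee}, surrogate likelihoods \citep{Wang,Jordan}, and network algorithms that need no lower bound on the local sample size \citep{Ji}. Quantile losses are treated by \citet{Tan} and \citet{Chang}. \citet{GY} combine SDAR with a surrogate likelihood. Their main result, Theorem~5, states that the $T$-sparse iterates of the resulting CESDAR algorithm satisfy
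\begin{equation}\label{eq:GY}
\|\beta^{(k+1)}-\beta^*\|_2\le b_1\gamma^k\|\beta^*\|_2+b_2\,\sigma\sqrt{2T\log(p/\alpha)/N}
\end{equation}
with probability $1-2\alpha$, for independent and identically distributed sub-Gaussian errors.

However, the square root in \eqref{eq:GY} reflects the worst error law, not the one at hand. Data-driven losses can improve its constant \citep{BFW,Feng}, and the Huber loss gives a bound of this type when only a fraction of the errors is bounded \citep{dOrsi}. Faster rates are known in three settings, and these are the results closest to ours.
\begin{itemize}
\item For errors known to be uniform, \citet{YN} show that an $l_\infty$ loss beats the LASSO under growth conditions on $s$, $p$ and $N$. \citet{CY} obtain fast rates for known quantizers.
\item The $\rho$-estimators of \citet{BBS} attain fast regression rates up to logarithmic factors, but come without an efficient algorithm.
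\item For one location parameter and symmetric errors, \citet{KXZ} and \citet{CV} adapt to the unknown law up to logarithmic factors.
\end{itemize}

In this paper we replace the second term of \eqref{eq:GY} by a functional of the actual error law. It is at most of order $\sigma\sqrt{T\log(ep/T)/N}$ when the variance is $\sigma^2$, it is finite without any moment, and it vanishes when the law has a large enough atom. For each log-concave law it matches a minimax lower bound up to a constant. In these statements, and in the abstract, $N$, $1/\alpha$ and the number of iterations are taken to be at most a fixed power of $(ep/T)^T$. To our knowledge, no polynomial-time sparse regression estimator with this optimality property was known, even on one machine. The gain uses a random design. Some such condition is unavoidable (Remark~\ref{re:lower}).

Section~\ref{sec:2} describes the algorithm, and Section~\ref{sec:3} states the upper and lower bounds. Section~\ref{sec:4} shortens the messages and covers fixed designs. Section~\ref{sec:5} treats the tuning parameters and Section~\ref{sec:6} concludes. Proofs are in the appendix.

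\section{SASD algorithm}\label{sec:2}
We begin with notation. The operator $H_T$ keeps $T$ entries of largest magnitude and sets the others to zero. We write $\|u\|_{[m]}=\max_{|B|\le m}\|u_B\|_2$ for vectors and $\|\cdot\|$ for the spectral norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

The model is
\[
y_i=x_i'\beta^*+\e_i,\qquad i=1,\dots,N,
\]
or $y=X\beta^*+\e$, with $\beta^*\in\mathbb{R}^p$. Each of $M$ machines holds $n=N/M\ge1$ observations, and one of them acts as master.

Let $\phi(z)=1/(1+e^{-z})$, and let $Z$ be an independent variable with distribution function $\phi$. For a law $F$ on $\mathbb{R}$ and a scale $r>0$, define
\begin{gather*}
U(a)=\int\phi\Big(\frac{a-z}{r}\Big)dF(z),\qquad D(a)=\int\phi'\Big(\frac{a-z}{r}\Big)dF(z),\\
V=U(1-U),\qquad L=\log\frac{U}{1-U}.
\end{gather*}

\begin{lemma}\label{le:basic}
Let $W=\e_0+rZ$ with $\e_0\sim F$. Then $W$ has distribution function $U$ and density $D/r$. Moreover $0<D\le V$ and $e^{-|L|}/4\le V\le e^{-|L|}$. The function $L$ is an increasing bijection of $\mathbb{R}$, and both $L$ and $\log D$ are $(1/r)$-Lipschitz.
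\end{lemma}

The ratio $D(a)^2/V(a)$ measures how much the indicator of $\{W>a\}$ reveals about a shift of size $r$. The algorithm selects informative thresholds, one for each unit interval of values of $L$, and combines them.

Fix a sparsity level $T$, a number of iterations $K\ge1$ and $\alpha\in(0,1/2)$, and put
\begin{equation}\label{eq:eta}
\eta=\frac{T\log(ep/T)+\log(NK/\alpha)}{N}.
\end{equation}
The constants $\tau,\gamma,\kappa,\Lambda$ below are specified in Section~\ref{sec:3}. Iteration $k$ starts from an estimate $\beta^{(k)}$ and a radius $R_k$. Let $\hat U,\hat D,\hat V,\hat L$ be the functions above for the empirical law of the residuals $e_i=y_i-x_i'\beta^{(k)}$, at the scale $r=\kappa\Lambda^{1/4}R_k$.

Call $a\in r\mathbb{Z}$ \emph{admissible} if $\hat D(a)\ge\Lambda\eta$. For each integer $j$, let $a_j$ maximize $\hat D^2/\hat V$ among the admissible points with $\lfloor\hat L(a)\rfloor=j$. If there is none, omit $j$ from the following sums. Define
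\begin{equation}\label{eq:score}
\begin{gathered}
w_j=\frac{\hat D(a_j)}{\hat V(a_j)},\qquad \hat S=\sum_jw_j\hat D(a_j),\\
\hat\psi(z)=\sum_jw_j\Big\{\phi\Big(\frac{z-a_j}{r}\Big)-\mathbf{1}_{\{j<0\}}\Big\}.
\end{gathered}
\end{equation}
The role of the dual variable of SDAR is played by
\begin{equation}\label{eq:d}
d^{(k)}=\frac{r}{N\hat S}\sum_{i=1}^N\hat\psi(e_i)\,x_i .
\end{equation}

\begin{algorithm}[!ht]
\caption{Score-adaptive support detection (SASD)}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $T,K,\alpha,R,\tau,\gamma,\kappa,\Lambda$. Set $\beta^{(0)}=0$ and $R_0=R$.
\FOR{$k=0,1,\dots,K-1$}
\STATE Broadcast $\beta^{(k)}$, collect the residuals, and compute \eqref{eq:score};
\IF{$\hat S<\Lambda\eta$}
\STATE Set $\beta^{(l)}=\beta^{(k)}$ and $R_l=R_k$ for all $l>k$, and stop;
\ENDIF
\STATE Broadcast $\hat\psi$ and collect the local sums in \eqref{eq:d};
\STATE $\beta^{(k+1)}=H_T(\beta^{(k)}+\tau d^{(k)})$ and $R_{k+1}=\gamma R_k$;
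\ENDFOR
\ENSURE $\beta^{(K)}$ and $R_K$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
An admissible point lies within $r\log N$ of a residual and has $|\hat L|\le\log N$. Hence $\hat\psi$ has $O(\log N)$ terms and is found in polynomial time. A machine sends $p+n$ numbers per iteration. For $n\le p$ this is the order used by CESDAR; Section~\ref{sec:4} deals with larger $n$. The score is a smoothed relative of the weighted composite quantile scores of \citet{BFW}. Its thresholds reach into the extreme tails, and its scale shrinks with the estimation error.
\end{remark}

\section{Theoretical Properties}\label{sec:3}
We need three assumptions. None of them restricts the law of the errors.

\begin{assumption}[Parameter space]\label{a:1}
$\|\beta^*\|_0\le s$ with $1\le s\le T\le p$, and $\|\beta^*\|_2\le R$.
\end{assumption}
\begin{assumption}[Design]\label{a:2}
The rows $x_i$ are independent and identically distributed, and independent of $\e$. They satisfy $\E\exp(v'x_i)\le\exp(\kappa^2\|v\|_2^2/2)$ for every $3T$-sparse $v$. We write $\Sigma=\E x_ix_i'$.
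\end{assumption}
\begin{assumption}[Sparse spectrum]\label{a:3}
With $\nu=(\sqrt{s/T}+\sqrt{4+s/T})/2$,
\[
\nu\max_{|B|\le3T}\|I-\tau\Sigma_{BB}\|\le\gamma_0<1 .
\]
\end{assumption}
Throughout, with $C_0$ a large absolute constant, we take
\begin{equation}\label{eq:par}
\gamma=\frac{1+\gamma_0}{2},\qquad \Lambda=C_0\Big(1+\frac{\tau\kappa^2}{1-\gamma_0}\Big)^4 .
\end{equation}

\begin{remark}\label{re:ass}
Assumption~\ref{a:3} allows any condition number. Suppose the matrices $\Sigma_{BB}$ have eigenvalues in $[c_-,c_+]$ and $T\ge(c_+/c_-)^2s$. Since $\nu\le1+\sqrt{s/T}$, the assumption holds with $\tau=2/(c_-+c_+)$ and $\gamma_0=1-c_-/c_+$.

For a matrix with unit diagonal, it also follows from the contraction condition of \citet{GY}, for every $T\ge s$. Let $\theta$ be the largest norm of a block indexed by two disjoint sets of size at most $T$. Their condition implies $(3+\sqrt2)\theta+(1+\sqrt2)\theta^2<1$, so $\theta<0.204$. Split $B$ at random into three parts of nearly equal size. Each pair of indices is separated with the same probability, which is at least $2/3$, and the cross terms of $u'\Sigma u$ total at most $2\theta\|u\|_2^2$ in absolute value. Hence $\|I-\Sigma_{BB}\|\le3\theta$. As $\nu<1.619$, we may take $\tau=1$ and $\gamma_0=0.991$.
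\end{remark}

\subsection{$l_2$ error bounds}
For a law $F$, with $W$ and $D$ as in Lemma~\ref{le:basic}, define
\begin{equation}\label{eq:omega}
J_F(r)=\sup_{\psi}\frac{(\int D\,d\psi)^2}{\Var\psi(W)},\qquad
\omega_F(t)=\sup\{r>0:J_F(r)\le t\},
\end{equation}
with $\sup\emptyset=0$. Here $\psi$ ranges over nondecreasing right-continuous functions with $0<\Var\psi(W)<\infty$. The quantity $J_F(r)/r^2$ is the antitonic information of $W$ in the sense of \citet{Feng}, that is, the efficiency of the best convex loss. The idea of describing finite-sample accuracy by the information of a smoothed law is taken from \citet{GLPV}.

For a density $f$, put $f_h=f(\cdot-h)$. Our benchmark is a form of the Hellinger modulus of \citet{DL}:
\[
m_f(t)=\sup\Big\{h\ge0:-\log\int\sqrt{ff_h}\le t\Big\}.
\]

\begin{lemma}\label{le:omega}
(i) If $F$ has variance $\sigma^2$, then $\omega_F(t)\le\sigma\sqrt{2t}$ for $t\le1/7$.\\
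(ii) If $F$ gives mass $q>0$ to an interval of length $\ell\ge0$, then $\omega_F(t)\le5\ell\sqrt t/q$ for $t\le q^2/20$.\\
(iii) If $F$ has a log-concave density $f$, then $m_f(\lambda t)\le\lambda m_f(t)$ for $\lambda\ge1$, and $\omega_F(t)\le Cm_f(t)$ for $t\le c$.
\end{lemma}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:1}--\ref{a:3} hold, and run Algorithm~\ref{alg:1} with \eqref{eq:par}.\\
(i) Let $\e$ be any fixed vector and $F_N$ the empirical law of its entries. With probability at least $1-\alpha$, for all $k\le K$,
\begin{equation}\label{eq:main}
\|\beta^{(k)}-\beta^*\|_2\le R_k\le\max\big\{\gamma^kR,\ \kappa^{-1}\omega_{F_N}(C\Lambda\eta)\big\}.
\end{equation}
(ii) Let the errors be independent with an arbitrary common law $F$. With probability at least $1-2\alpha$, \eqref{eq:main} holds for all $k\le K$ with $F$ in place of $F_N$.\\
(iii) Suppose also that $F$ has a log-concave density $f$ and that $\Lambda\eta\le c$. With probability at least $1-2\alpha$,
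\begin{equation}\label{eq:lc}
\|\beta^{(k)}-\beta^*\|_2\le\frac{C\Lambda}{\kappa}\,m_f(\eta)
\quad\text{if}\quad\log_{1/\gamma}\frac{\kappa R}{m_f(\eta)}\le k\le K .
\end{equation}
\end{theorem}

\begin{remark}
Let $\Lambda\eta$ be small. By Lemma~\ref{le:omega}(i), the noise term is $O(\sigma\sqrt\eta)$ under a finite variance alone. Lemma~\ref{le:omega}(ii) gives the rate of \citet{dOrsi} for the best interval, which need not be known. Its case $\ell=0$ shows that the noise term is zero if $F$ has an atom of mass at least $C\sqrt{\Lambda\eta}$, as it does for errors equal to $\pm\sigma$. Table~\ref{tab:1} evaluates \eqref{eq:lc}. The first four laws are sub-Gaussian, and \eqref{eq:GY} gives the same order for all of them.
\end{remark}

\begin{table}[!ht]
\centering
\caption{The rate $m_f(\eta)$ for small $\eta$. The algorithm is the same in every row.}\label{tab:1}
\begin{tabular}{ll}
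\toprule
Error law & $m_f(\eta)$\\
\midrule
$N(0,\sigma^2)$ & $\sigma\sqrt{8\eta}$\\
Density $\propto(1-z^2/\sigma^2)_+$ & $\asymp\sigma\sqrt{\eta/\log(1/\eta)}$\\
Density $\propto(1-z^2/\sigma^2)_+^b$, fixed $0<b<1$ & $\asymp\sigma\eta^{1/(1+b)}$\\
Uniform on $[-\sigma,\sigma]$ & $2\sigma(1-e^{-\eta})\le2\sigma\eta$\\
Centered exponential, variance $\sigma^2$ & $2\sigma\eta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Minimax lower bound}
\begin{theorem}\label{th:lower}
Let Assumption~\ref{a:2} hold with $T\ge s$, and let the errors be independent with a log-concave density $f$. Suppose $1\le s\le p/4$ and $\eta_s:=s\log(ep/s)/N\le1$. For every estimator $\hat\beta$, which may use $f$ and all the data, there is an $s$-sparse $\beta^*$ with $\|\beta^*\|_2\le m_f(\eta_s)/\kappa$ such that
\[
\mathbb{P}\big\{\|\hat\beta-\beta^*\|_2\ge c\,m_f(\eta_s)/\kappa\big\}\ge1/4 .
\]
\end{theorem}

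\begin{remark}\label{re:lower}
Suppose $T=O(s)$ and $\log(NK/\alpha)=O(s\log(ep/s))$. By Lemma~\ref{le:omega}(iii), the bounds of Theorems~\ref{th:main}(iii) and~\ref{th:lower} then differ by a factor $O(\Lambda)$, uniformly in $f$. Thus ignorance of $f$, distributed storage and polynomial time together cost only a constant.

Spectral conditions on a fixed design cannot give this gain. If $p=N$ and $X=\sqrt N I$, each coefficient is observed once, and uniform errors force a risk of order at least $\sigma\sqrt{s/N}$.
\end{remark}

\section{Extension}\label{sec:4}
\subsection{Shorter messages}
When $n>p$, the residuals dominate the communication. Instead, each machine can send only its $2^l$-th smallest and $2^l$-th largest residuals, for $0\le l\le\log_2n$. For $g_1\ge\dots\ge g_n\ge0$ we have
\begin{equation}\label{eq:cond}
\sum_ig_i\le\sum_l2^lg_{2^l}\le2\sum_ig_i .
\end{equation}
Applied on each machine, this gives upper estimates of $\hat U$ and $1-\hat U$ that are accurate to a factor $2$. The logarithm $\tilde L$ of their ratio is an increasing bijection with $|\tilde L-\hat L|\le\log2$.

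For each integer $|j|\le2+\log N$, let $\tilde a_j$ be a point of $r\mathbb{Z}$ nearest to $\tilde L^{-1}(j)$. One extra round returns $\hat U$ and $\hat D$ at these points, and the thresholds in \eqref{eq:score} are selected among them only. A machine now sends $p+O(\log N)$ numbers per iteration.

\begin{theorem}\label{th:short}
For this version, the first inequality of \eqref{eq:main} and Theorem~\ref{th:main}(iii) remain true.
\end{theorem}

\subsection{Fixed designs}
Either version can be protected against a failure of Assumption~\ref{a:2}, at the cost of $p+1$ more numbers per machine and iteration. Starting from zero, run the least squares iteration
\[
\tilde\beta^{(k+1)}=H_T\big(\tilde\beta^{(k)}+\tau X'(y-X\tilde\beta^{(k)})/N\big).
\]
Put $\eta_0=\{T\log(ep/T)+\log(1/\alpha)\}/N$ and $\hat\sigma_k=\|y-X\tilde\beta^{(k)}\|_2/\sqrt N$. Let $\bar\beta^{(k)}$ be the projection of $\beta^{(k)}$ onto the Euclidean ball with center $\tilde\beta^{(k)}$ and radius
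\[
\rho_k=2\gamma^kR+\frac{C_1\tau\kappa}{1-\gamma}\,\hat\sigma_k\sqrt{\eta_0},
\]
where $C_1$ is a large absolute constant.

\begin{theorem}\label{th:safe}
Let Assumption~\ref{a:1} hold. Both statements below hold simultaneously for all $k\le K$.\\
(i) Let $X$ be fixed, and let $G=X'X/N$ satisfy $\nu\max_{|B|\le3T}\|I-\tau G_{BB}\|\le\gamma$. Let the errors be independent with $\E e^{t\e_i}\le e^{\sigma^2t^2/2}$ for all $t$, and let $\eta_0\le1$. With probability at least $1-2\alpha$,
\[
\|\bar\beta^{(k)}-\beta^*\|_2\le b\,(\gamma^kR+\sigma\sqrt{\eta_0}),
\]
where $b$ depends only on $\tau,\kappa,\gamma$.\\
(ii) Let Assumptions~\ref{a:2} and~\ref{a:3} hold and $\Lambda\eta\le1/4$. With probability at least $1-\alpha$, $\|\bar\beta^{(k)}-\beta^*\|_2\le\|\beta^{(k)}-\beta^*\|_2$.
\end{theorem}

By Remark~\ref{re:ass}, part (i) applies to every standardized design that meets the condition of \citet{GY}. So one estimator has a bound of type \eqref{eq:GY} under their design and error conditions, and the sharper bounds above when the design is random.

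\section{Tuning parameter selection}\label{sec:5}
No input of Algorithm~\ref{alg:1} depends on the error law. The inputs $R$ and $T$ can be chosen from the data.

For $R$, let $\Lambda\eta\le1/4$ and $c_*=(1-\gamma_0)/\tau$, a lower bound for the sparse eigenvalues of $\Sigma$. For $y\ne0$, take the smallest integer power of two that is at least $\|y\|_2\sqrt{2/(c_*N)}$. Given $\e$, the mean of $\|y\|_2^2/N$ is $\mu=\|\e\|_2^2/N+\beta^{*\prime}\Sigma\beta^*$. By Bernstein's inequality and the sub-Gaussian tail of $\e'X\beta^*$, with probability $1-\alpha$ the deviation from $\mu$ is at most $C\sqrt\eta\,\kappa^2\mu/c_*\le\mu/2$. On this event $\|\beta^*\|_2\le R\le4\sqrt{\mu/c_*}$, and $R$ takes one of two values determined by $\e$. The comparison of $F_N$ with $F$ in the proof of Theorem~\ref{th:main} is uniform in the scale. The theorem therefore holds for this $R$ with an extra failure probability $2\alpha$.

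For $T$ we use the method of \citet{Lepski}. Suppose Assumption~\ref{a:2} holds for all $v$ and $\Sigma$ has eigenvalues in $[c_-,c_+]$. Take $\tau,\gamma_0$ as in the first part of Remark~\ref{re:ass}. Run the algorithm at level $\alpha/N$ for each power of two $T\le\min(p,N)$, and assume that this list has a smallest member $T^*\ge(c_+/c_-)^2s$. Let $\mathcal{B}_T$ be the ball with center $\beta^{(K)}$ and radius $R_K$ from run $T$. Output a point of $\bigcap_{T\ge\hat T}\mathcal{B}_T$, where $\hat T$ is the smallest value for which this set is nonempty. With probability $1-\alpha$, all balls with $T\ge T^*$ contain $\beta^*$. Then $\hat T\le T^*$, so the error is at most twice the radius of $\mathcal{B}_{T^*}$, which Theorem~\ref{th:main} bounds.

\section{Concluding Remarks}\label{sec:6}
The square-root rate of distributed sparse least squares can be replaced by the minimax rate of the actual log-concave error law, with geometric convergence and messages of essentially the same length. Our results are theoretical. The constants have not been optimized, and we report no experiments. Outside the log-concave class the upper bound remains valid but need not be optimal, since monotone scores cannot fully exploit jumps in the interior of a density.

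\appendix
\section{}
\noindent\textbf{Proof of Lemma~\ref{le:basic}.}
The first claim follows by conditioning on $\e_0$. Since $\phi'=\phi(1-\phi)$, Jensen's inequality gives $D\le V$. Hence $L'=D/(rV)\in(0,1/r]$. The bounds on $V$ follow from $V=\phi'(L)$. Finally, each $g\in\{\phi,1-\phi,\phi'\}$ satisfies
\begin{equation}\label{eq:g}
0<g\le1,\qquad|g'|\le g,\qquad g(z+h)\le e^{|h|}g(z),
\end{equation}
which gives the claim on $\log D$.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{le:omega}.}
(i) The choice $\psi(z)=z$ gives $J_F(r)\ge r^2/(\sigma^2+\pi^2r^2/3)$. If this is at most $t\le1/7$, then $r^2\le2t\sigma^2$.

(ii) Some subinterval of length at most $r$ has mass at least $q_r=qr/(\ell+r)$. At its midpoint $a$ we have $D(a)\ge\phi'(1/2)q_r$. The choice $\psi=\mathbf{1}_{[a,\infty)}$ gives $J_F(r)\ge4D(a)^2\ge q_r^2/5$. So $J_F(r)\le t$ implies $r/(\ell+r)\le\sqrt{5t}/q\le1/2$, and then $r\le2\ell\sqrt{5t}/q$.

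(iii) Put $A(h)=\int\sqrt{ff_h}$ and $\mathcal{H}(h)=\|\sqrt f-\sqrt{f_h}\|_{L_2}$, so that $\mathcal{H}^2=2(1-A)$. The function $A$ is continuous and even, and it is log-concave because convolution preserves log-concavity. Thus $-\log A$ is convex and vanishes at zero, which gives the first claim.

Let $\psi=(f_r-f_{-r})/(f_r+f_{-r})$ where the denominator is positive. By log-concavity it is nondecreasing there. Extend it to a nondecreasing function from $\mathbb{R}$ to $[-1,1]$, and take its right-continuous version. Set
\[
\chi=\int\psi^2(f_r+f_{-r})=\int\psi\,(f_r-f_{-r})\ge\mathcal{H}(2r)^2>0 .
\]
Since $D(a)\ge\phi'(1)F([a-r,a+r])$, Fubini's theorem gives
\[
\int D\,d\psi\ge\phi'(1)\,\E\{\psi(\e_0+r)-\psi(\e_0-r)\}=\phi'(1)\chi .
\]
For an integer $m\ge0$, the triangle inequality and $|\psi|\le1$ give
\[
\big\|\psi\sqrt{f_{\pm(2m+1)r}}\big\|_{L_2}\le\sqrt\chi+m\mathcal{H}(2r)\le(m+1)\sqrt\chi .
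\]
On an interval, $\psi^2$ is at most the sum of its values at the endpoints. So $\E\psi(\e_0+h)^2\le2(m+1)^2\chi$ for $|h|\le(2m+1)r$. Averaging over $h=rZ$ yields $\E\psi(W)^2\le C\chi$. Therefore $J_F(r)\ge c\chi\ge c\mathcal{H}(2r)^2$. If $J_F(r)\le t$ and $t$ is small, then $-\log A(2r)\le Ct$, and $2r\le m_f(Ct)\le Cm_f(t)$.\qed

\medskip
The main theorem needs three auxiliary lemmas. The first shows that one threshold per unit interval of $L$ captures $J_F$.

\begin{alemma}\label{le:wit}
For any law $F$ and $r,u>0$, there are a set $\mathcal{J}\subset\mathbb{Z}$ and points $b_j\in r\mathbb{Z}$, $j\in\mathcal{J}$, such that $D(b_j)\ge u$, $|L(b_j)-j|\le2$ and
\[
J_F(r)\le C\Big(u+\sum_{j\in\mathcal{J}}\frac{D(b_j)^2}{V(b_j)}\Big).
\]
\end{alemma}
\begin{proof}
Let $q_j=L^{-1}(j)$ and $D_j=\max_{[q_j,q_{j+1}]}D$. Take $\psi$ as in \eqref{eq:omega}, shifted so that $\psi(q_0)=0$. Then zero is a median of $\psi(W)$, so $\E\psi(W)^2\le2\Var\psi(W)$.

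Put $\psi_j=\psi(q_{j+1})-\psi(q_j)$. We have $\psi_j\le|\psi|$ on $[q_{j+1},q_{j+2}]$ if $j\ge0$, and on $[q_{j-1},q_j]$ if $j<0$. These intervals do not overlap, and each contains $W$ with probability at least $ce^{-|j|}$. Hence $\sum_je^{-|j|}\psi_j^2\le C\Var\psi(W)$. Since $\int D\,d\psi\le\sum_jD_j\psi_j$, the Cauchy--Schwarz inequality gives $J_F(r)\le C\sum_je^{|j|}D_j^2$.

Let $b_j$ be a grid point nearest to a maximizer defining $D_j$. By Lemma~\ref{le:basic}, $D(b_j)\ge D_j/e$, $|L(b_j)-j|\le2$ and $V(b_j)\asymp e^{-|j|}$. So $J_F(r)\le C\sum_jD(b_j)^2/V(b_j)$. Let $\mathcal{J}=\{j:D(b_j)\ge u\}$. As $D\le V$, the other indices contribute at most $C\sum_j\min(u^2e^{|j|},e^{-|j|})\le Cu$.
\end{proof}

Taking a $1/2$-net on each support, fix a set $\mathcal{V}$ of $3T$-sparse unit vectors with $\log|\mathcal{V}|\le CT\log(ep/T)$ and $\|u\|_{[3T]}\le2\max_{v\in\mathcal{V}}v'u$ for all $u$. The next two lemmas use Assumption~\ref{a:2}.

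\begin{alemma}\label{le:chain}
Fix $z_1,\dots,z_N\in\mathbb{R}$, a function $g$ satisfying \eqref{eq:g}, and a differentiable $h$ with $|h'|\le g$. Let either $\xi_i=1$ for all $i$, or $\xi_i=v'x_i/\kappa$ for a fixed $v\in\mathcal{V}$. Put $Y_i(\delta)=\xi_i\{h(z_i+x_i'\delta)-h(z_i)\}$ and let $t\ge T\log(ep/T)$. With probability at least $1-e^{-t}$, all $2T$-sparse $\delta$ with $\kappa\|\delta\|_2\le1$ satisfy
\[
\Big|\sum_i\{Y_i(\delta)-\E Y_i(\delta)\}\Big|\le C\Big\{\Big(t\sum_ig(z_i)\Big)^{1/2}+t\Big\}.
\]
\end{alemma}
\begin{proof}
Take $\delta,\tilde\delta$ in the ball of radius $1/\kappa$ on a common support of size at most $2T$, and let $\rho=\kappa\|\delta-\tilde\delta\|_2$. For $m\ge2$, the mean value theorem, $g^m\le g$ and \eqref{eq:g} give
\[
|Y_i(\delta)-Y_i(\tilde\delta)|^m\le|\xi_i|^m\,|x_i'(\delta-\tilde\delta)|^m\,g(z_i)\,e^{|x_i'\delta|+|x_i'\tilde\delta|}.
\]
By H\"older's inequality and sub-Gaussian moment bounds, the expectation is at most $m!\,(C\rho)^mg(z_i)$. By Bernstein's inequality, with probability at least $1-2e^{-u}$, the centered sum of these increments is at most $C\rho\{(u\sum_ig(z_i))^{1/2}+u\}$ in absolute value.

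On each support, take $(2^{-l}/\kappa)$-nets of the ball with at most $(3\cdot2^l)^{2T}$ points, the net for $l=0$ being $\{0\}$. For each $l\ge1$, apply the bound with $u=Clt$ to all pairs from levels $l$ and $l-1$ that have $\rho\le3\cdot2^{-l}$. The failure probabilities over supports, levels and pairs sum to at most $e^{-t}$. Summing along a chain from $0$ to $\delta$ proves the claim, since $\sum_ll2^{-l}<\infty$ and the process is continuous.
\end{proof}

\begin{alemma}\label{le:iso}
Fix $\e$ and $t\ge T\log(ep/T)+\log N$. With probability at least $1-e^{-t}$, every nondecreasing $\psi$ satisfies
\[
\Big\|\sum_i\psi(\e_i)x_i\Big\|_{[3T]}\le C\kappa\Big(t\sum_i\psi(\e_i)^2\Big)^{1/2}.
\]
\end{alemma}
\begin{proof}
Treat the positive and negative parts of $\psi$ separately. After a reordering that depends only on $\e$, it suffices to bound $\sum_ig_i\xi_i$ for all $g_1\ge\dots\ge g_N\ge0$, where $\xi_i=v'x_i/\kappa$ and $v\in\mathcal{V}$.

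Let $M_l\ge0$ be the largest initial partial sum of the $\xi_i$ in the block $2^l\le i<2^{l+1}$, the empty sum included. Summation by parts, the Cauchy--Schwarz inequality and \eqref{eq:cond} for $g_i^2$ give
\[
\sum_ig_i\xi_i\le\sum_lg_{2^l}M_l\le\Big(2\sum_ig_i^2\Big)^{1/2}\Big(\sum_l2^{-l}M_l^2\Big)^{1/2}.
\]
The $M_l$ are independent, and Doob's inequality gives $\mathbb{P}(2^{-l}M_l^2>u)\le e^{-u/2}$. Hence $\E\exp(\frac14\sum_l2^{-l}M_l^2)\le2N$. Markov's inequality and a union bound over $\mathcal{V}$ finish the proof.
\end{proof}

We also use Theorem~1 of \citet{SL}: if $\beta^*$ is $s$-sparse and $T\ge s$, then $\|H_T(u)-\beta^*\|_2\le\nu\|u-\beta^*\|_2$ for every $u$. Let $\beta$ be $T$-sparse and $\beta^+=H_T(\beta+\tau d)$. Apply this result to $\beta+\tau d$ restricted to the union of the supports of $\beta,\beta^+,\beta^*$. Since $\nu\le2$, for any matrix $\Gamma$ and $\Delta=\beta^*-\beta$ we obtain
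\begin{equation}\label{eq:iht}
\|\beta^+-\beta^*\|_2\le\nu\max_{|B|\le3T}\|I-\tau\Gamma_{BB}\|\,\|\Delta\|_2+2\tau\|d-\Gamma\Delta\|_{[3T]}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
If $\Lambda\eta>1/4$, no point is admissible and the algorithm stops at once. Lemma~\ref{le:wit} with $u=\Lambda\eta$ then has $\mathcal{J}=\emptyset$, so $\omega_F(C\Lambda\eta)=\infty$ for every $F$ and there is nothing to prove. Assume $\Lambda\eta\le1/4$ and put $\zeta=\Lambda^{-1/4}$. The constants $C$ below do not depend on $C_0$, so $C\zeta$ is as small as we need.

\emph{Step 1: a good event.} Fix $\e$. The possible scales are $r_k=\kappa\gamma^kR/\zeta$ for $k<K$. Let $\mathcal{G}_k$ be the set of points of $r_k\mathbb{Z}$ within $2Nr_k$ of some $\e_i$; it has at most $5N^2$ elements. For every $k$ and $a\in\mathcal{G}_k$, apply Lemma~\ref{le:chain} with $z_i=(\e_i-a)/r_k$ and $t=CN\eta$, in two ways:
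\begin{itemize}
\item with $\xi_i=1$ and $h=g\in\{\phi,1-\phi,\phi'\}$;
\item with $\xi_i=v'x_i/\kappa$ for each $v\in\mathcal{V}$, $h=\phi$ and $g=\phi'$.
\end{itemize}
Apply Lemma~\ref{le:iso} with the same $t$, and require also that $\max_i\|x_i\|_{[3T]}\le C\kappa\sqrt{N\eta}$. By \eqref{eq:eta} and a union bound, all this holds with probability at least $1-\alpha$. We work on this event. Its bounds are uniform in $\delta$ and $\psi$, so they apply to the data-dependent iterates and scores.

\emph{Step 2: residuals and errors.} Suppose iteration $k$ is reached and $\Delta=\beta^*-\beta^{(k)}$ satisfies $\|\Delta\|_2\le R_k$, as it does for $k=0$. Write $r=r_k$ and $\delta=\Delta/r$. Then $\kappa\|\delta\|_2\le\zeta$ and $e_i=\e_i+rx_i'\delta$. In Steps 2 and 3, $U$ and $D$ refer to $F_N$.

Call $a\in r\mathbb{Z}$ \emph{heavy} if $\max\{D(a),\hat D(a)\}\ge\Lambda\eta$. Since $|x_i'\delta|\le N$, a grid point outside $\mathcal{G}_k$ has $D,\hat D\le e^{-N}<\Lambda\eta$. So heavy points lie in $\mathcal{G}_k$.

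Let $a$ be heavy. Let $Q$ be one of $D(a),U(a),1-U(a)$, and $\hat Q$ its residual version. For fixed $\delta$, \eqref{eq:g} gives $|\E g(z+x_i'\delta)-g(z)|\le C\zeta g(z)$. Together with Step 1, this gives
\[
|\hat Q-Q|\le C(\zeta Q+\sqrt{Q\eta}+\eta).
\]
By Lemma~\ref{le:basic}, $\max(Q,\hat Q)\ge\Lambda\eta=\eta/\zeta^4$. Consequently
\begin{equation}\label{eq:cmp}
Q/2\le\hat Q\le2Q,\qquad|\hat Q-Q|\le C\zeta\hat Q .
\end{equation}

Next, $|\phi(z+h)-\phi(z)-h\phi'(z)|\le h^2e^{|h|}\phi'(z)$. For fixed $\delta$ and $v\in\mathcal{V}$, the mean of $v'x_i\{\phi(z_i+x_i'\delta)-\phi(z_i)\}$ is therefore within $C\kappa\zeta^2\phi'(z_i)$ of $\phi'(z_i)v'\Sigma\delta$. By Step 1, the average over $i$ deviates from its mean by at most $C\kappa\{\sqrt{D(a)\eta}+\eta\}$. Also $\|\Sigma\delta\|_{[3T]}\le\kappa\zeta$. Using \eqref{eq:cmp}, we get
\begin{equation}\label{eq:lin}
\Big\|\frac1N\sum_i\Big\{\phi\Big(\frac{e_i-a}{r}\Big)-\phi\Big(\frac{\e_i-a}{r}\Big)\Big\}x_i-\hat D(a)\Sigma\delta\Big\|_{[3T]}\le C\kappa\zeta^2\hat D(a).
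\end{equation}

\emph{Step 3: every update contracts.} Suppose $\hat S\ge\Lambda\eta$. Each selected $a_j$ is heavy. Let $g_j\in[0,1]$ be the absolute value of the expression in braces in \eqref{eq:score}. Its $F_N$-integral is $1-U(a_j)$ for $j\ge0$ and $U(a_j)$ for $j<0$. By \eqref{eq:cmp} and $\lfloor\hat L(a_j)\rfloor=j$, this is at most $Ce^{-|j|}$. Hence
\[
\int g_jg_l\,dF_N\le Ce^{-\max(|j|,|l|)}=Ce^{-|j|/2}e^{-|l|/2}e^{-||j|-|l||/2}.
\]
The last factor has bounded row sums, and $e^{-|j|}\le C\hat V(a_j)$. Therefore
\[
\int\hat\psi^2dF_N\le C\sum_jw_j^2e^{-|j|}\le C\hat S .
\]
As $\hat\psi$ is nondecreasing, Lemma~\ref{le:iso} gives
\[
\Big\|\frac1N\sum_i\hat\psi(\e_i)x_i\Big\|_{[3T]}\le C\kappa\sqrt{\eta\hat S}\le C\kappa\zeta^2\hat S .
\]
Add the bounds \eqref{eq:lin} at the points $a_j$ with weights $w_j$, and multiply by $r/\hat S$. The result is
\[
\|d^{(k)}-\Sigma\Delta\|_{[3T]}\le C\kappa\zeta^2r=C\kappa^2\zeta R_k .
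\]
By \eqref{eq:iht} with $\Gamma=\Sigma$ and by \eqref{eq:par},
\[
\|\beta^{(k+1)}-\beta^*\|_2\le(\gamma_0+C\tau\kappa^2\zeta)R_k\le\gamma R_k .
\]
The first inequality of \eqref{eq:main} follows by induction.

\emph{Step 4: the algorithm does not stop too early.} Put $u=4\Lambda\eta$. Let $F$ be any law with the following property at iteration $k$:
\begin{quote}
(P) At each $a\in r\mathbb{Z}$ with $D_F(a)\ge u$, the numbers $\hat D,\hat U,1-\hat U$ are within a factor $4$ of $D_F,U_F,1-U_F$.
\end{quote}
Take the points $b_j$ of Lemma~\ref{le:wit} for $F$. By (P) they are admissible, and $|\hat L(b_j)-j|\le2+\log16<5$. So $\lfloor\hat L(b_j)\rfloor$ takes any one value for at most $11$ indices $j$. By the maximality of the $a_j$,
\[
J_F(r)\le C\Big(u+\sum_{j\in\mathcal{J}}\frac{\hat D(b_j)^2}{\hat V(b_j)}\Big)\le C(u+\hat S).
\]
If the algorithm stops at iteration $k$, it follows that $J_F(r_k)\le C\Lambda\eta$. Then $R_k\le r_k/\kappa\le\omega_F(C\Lambda\eta)/\kappa$. Until it stops, $R_k=\gamma^kR$. By \eqref{eq:cmp}, $F_N$ has property (P), which proves (i).

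For (ii), we use the relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{BBL}. It implies that, with probability at least $1-\alpha$, all intervals $I$ satisfy
\[
|F_N(I)-F(I)|\le F(I)/4+C\log(N/\alpha)/N .
\]
The functions $\phi,1-\phi,\phi'$ take values in $[0,1]$, and their superlevel sets are intervals. Integrating over levels gives $|Q_{F_N}-Q_F|\le Q_F/4+C\eta$ for all three quantities $Q$ and all $a$ and $r$. When $D_F(a)\ge u$, this puts $Q_{F_N}$ within a factor $2$ of $Q_F$. In particular $a$ is heavy, and \eqref{eq:cmp} gives (P) for $F$. This proves (ii). Part (iii) follows from (ii) and Lemma~\ref{le:omega}(iii).\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
Let $t=c_0\eta_s$ for a small absolute constant $c_0<1/32$, and let $r=m_f(t)$. By Lemma~\ref{le:omega}(iii), $c_0m_f(\eta_s)\le r\le m_f(\eta_s)$. In the notation of its proof, $\mathcal{H}(h)\le\sqrt{2t}$ for $|h|\le r$. The triangle inequality then gives $\mathcal{H}(h)\le(1+|h|/r)\sqrt{2t}$ for all $h$. Two shifts of $f$ may have infinite Kullback--Leibler divergence, so we compare them with the density $g$ of $\e_0+rZ$.

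We first show that $f\le Cg$. Take $f$ upper semicontinuous with maximum $f^*$, and let $\ell$ be the length of $I_0=\{f\ge f^*/2\}$. By log-concavity, $\{f\ge2^{-j}f^*\}$ has length at most $j\ell$. Hence $1\le\sum_{j\ge1}2^{-j}f^*j\ell=2f^*\ell$, and $F(I_0)\ge1/4$. If $\ell\le r$, the distribution functions of $f$ and $f_r$ differ by at least $1/4$ somewhere. This is impossible, because total variation is at most $\mathcal{H}(r)<1/4$. So $\ell>r$.

For any $z$, the interval $\{f\ge f(z)/2\}$ contains both $z$ and $I_0$. It thus contains an interval of length $r$ through $z$, and $g(z)\ge\phi'(1)f(z)/2$. By Lemma~\ref{le:basic}, it follows that $f_h\le Ce^{|h|/r}g$.

Any two densities satisfy $\mathrm{KL}(g_1\|g_2)\le(2+\log\|g_1/g_2\|_\infty)\int(\sqrt{g_1}-\sqrt{g_2})^2$ \citep[Lemma~5]{BM}. By convexity of the squared Hellinger distance,
\begin{equation}\label{eq:kl}
\mathrm{KL}(f_h\|g)\le C(1+|h|/r)\,\E\mathcal{H}(h-rZ)^2\le C(1+|h|/r)^3t .
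\end{equation}

For $s\le p/4$ there are at least $\exp\{cs\log(p/s)\}$ binary vectors of weight $s$ with pairwise Hamming distances above $s/2$ \citep[Lemma~4.10]{Massart}. Normalize them; if there are fewer than four, use four coordinate vectors instead. This gives a set $\mathcal{C}$ of $s$-sparse unit vectors at distances at least $1/\sqrt2$, with $|\mathcal{C}|\ge4$ and $\log|\mathcal{C}|\ge cN\eta_s$.

Let $\beta^*$ be uniform on $(r/\kappa)\mathcal{C}$. Take as reference the law under which the $y_i$ are independent with density $g$ and independent of $X$. By \eqref{eq:kl}, the mutual information between $\beta^*$ and $(X,y)$ is at most
\[
N\max_{\beta^*}\E\,\mathrm{KL}(f_{x_1'\beta^*}\|g)\le CNt\le\tfrac14\log|\mathcal{C}|
\]
when $c_0$ is small. By Fano's inequality, every decoder errs with probability at least $1/4$. An estimate within $r/(3\kappa)$ of $\beta^*$ identifies it, and the theorem follows.\qed

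\medskip
\noindent\textbf{Proof of Theorem~\ref{th:short}.}
Steps 1--3 above use only that the $a_j$ are admissible with $\lfloor\hat L(a_j)\rfloor=j$. The proof of (P) is also unchanged. It remains to redo Step 4 for log-concave $F$, to which $D,U,V,L$ now refer.

The function $D$ is log-concave, so $dD/dU=r(\log D)'$ is nonincreasing. Thus $D$ is a positive concave function of $U\in(0,1)$, and
\[
D(a')\ge D(a)\min\Big\{\frac{U(a')}{U(a)},\frac{1-U(a')}{1-U(a)}\Big\}\ge e^{-|L(a)-L(a')|}D(a).
\]
Apply Lemma~\ref{le:wit} with $e^9u$ in place of $u=4\Lambda\eta$, and let $j\in\mathcal{J}$. Then $|j|\le2+\log N$ by Lemma~\ref{le:basic}. Every grid point $a$ with $|L(a)-j|\le7$ has $D(a)\ge e^{-9}D(b_j)\ge u$. So (P) applies there, and $|\hat L(a)-L(a)|<3$.

Since $L$ is $(1/r)$-Lipschitz, there are grid points with $L-j\in[-7,-6]$ and with $L-j\in[6,7]$. At these points $\hat L-j<-3$ and $\hat L-j>3$, respectively. As $|\hat L(\tilde a_j)-j|\le2$, the point $\tilde a_j$ lies between them. It is therefore admissible, and
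\[
\hat D(\tilde a_j)^2/\hat V(\tilde a_j)\ge cD(b_j)^2/V(b_j).
\]
Hence $J_F(r)\le C(u+\hat S)$ as before, and the rest of the proof is the same.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:safe}.}
Write $\tilde\Delta_k=\beta^*-\tilde\beta^{(k)}$ and $h=\|X'\e/N\|_{[3T]}$. Under the condition on $G$ in (i), \eqref{eq:iht} with $\Gamma=G$ gives
\begin{equation}\label{eq:ls}
\|\tilde\Delta_k\|_2\le\gamma^kR+\frac{2\tau h}{1-\gamma}.
\end{equation}

(i) We have $\|G_{BB}\|\le2/\tau$. A union bound over $\mathcal{V}$ gives $h\le C\sigma\sqrt{\eta_0/\tau}$ with probability $1-\alpha$. Since $\eta_0\le1$, also $\|\e\|_2\le C\sigma\sqrt N$ with probability $1-\alpha$. Then $\hat\sigma_k\le C\sigma+\sqrt{2/\tau}\,\|\tilde\Delta_k\|_2$. The claim follows from \eqref{eq:ls} and $\|\bar\beta^{(k)}-\beta^*\|_2\le\rho_k+\|\tilde\Delta_k\|_2$.

(ii) Condition on $\e$. Bernstein's inequality, the sub-Gaussian tail bound and a net on each support show that, with probability at least $1-\alpha$,
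\[
\max_{|B|\le3T}\|G_{BB}-\Sigma_{BB}\|\le C\kappa^2\sqrt{\eta_0},\qquad h\le C\kappa\sqrt{\eta_0}\,\|\e\|_2/\sqrt N .
\]
Since $\eta_0\le1/\Lambda$, the first bound and \eqref{eq:par} imply the condition on $G$, so \eqref{eq:ls} holds. Moreover $\|\e\|_2/\sqrt N\le\hat\sigma_k+C\kappa\|\tilde\Delta_k\|_2$. Substitute these bounds in \eqref{eq:ls}. By \eqref{eq:par}, the coefficient of $\|\tilde\Delta_k\|_2$ on the right is at most $1/2$, and so $\|\tilde\Delta_k\|_2\le\rho_k$. The ball thus contains $\beta^*$, and projecting onto it cannot increase the distance to $\beta^*$.\qed

\end{document}
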